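# A Class-by-Class Lower Bound for Distribution-Free Uniform Convergence of Rank-weighted Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Khim, Leqi, Prasad and Ravikumar (2020) bounded the uniform error of rank-weighted risks, or L-risks, and asked for a lower bound when the weighting function is not Lipschitz. We give one that applies to each loss class separately. Fix a uniformly bounded class of losses and a nonnegative integrable weighting function with positive integral. In the worst case over distributions, every estimator of the L-risks has expected uniform error at least a constant times the centered worst-case Rademacher complexity of the class. The constant depends only on the weighting function, and it is absolute for conditional value-at-risk and trimmed risks at all levels. For bounded weights, this matches the upper bound that follows from a chain rule of Chu and Raginsky. Every such L-risk therefore has the same distribution-free rate of uniform convergence as the mean, with no logarithmic gap. The main tool is a reverse contraction inequality: capping each function of a nonnegative class at its own value at one common point can preserve a constant fraction of the worst-case Rademacher complexity.

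## 1. Introduction

Many learning objectives sort the losses and weight each one by its rank. Conditional value-at-risk (CVaR) keeps the largest losses, trimmed risks discard both extremes, and human-aligned risks emphasize both. Khim et al. (2020) unified these objectives as L-risks and proved uniform convergence when the sublevel sets of the losses form a VC class. Their rates are at best $n^{-1/2}$ for Lipschitz weights and $n^{-1/4}$ for weights of bounded variation. They asked for faster rates, and for a lower bound in the non-Lipschitz case.

The upper bounds are now well developed. Leqi et al. (2022) obtain the rate $n^{-1/2}$ for bounded weights under the same VC condition. Other bounds use the complexity of the losses themselves. Maurer & Pontil (2019) treat Lipschitz weights, Lee et al. (2020) treat CVaR and other optimized certainty equivalents, and Maurer et al. (2021) treat robust L-statistics. As we note below, the chain rule of Chu & Raginsky (2023) gives a Rademacher bound for every bounded weight.

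Much less is known in the other direction. For the mean, desymmetrization shows that Rademacher complexity is also a lower bound for every class (Wainwright, 2019, Chapter 4). For other risks, the lower bounds we know of are proved on specially chosen problems (Duchi & Namkoong, 2021; Levy et al., 2020). They leave open whether, for a given class, discarding some ranks can improve the rate.

For a fixed distribution it can. Take the uniform distribution on $[0,1]$ and the indicators of finite unions of rational intervals in $[0,\alpha/2]$. The uniform error of the empirical mean is at least $\alpha/2$ for every $n$. Yet all the $\alpha$-trimmed risks vanish, and so do their empirical versions outside an event of exponentially small probability. A general lower bound must therefore move the complexity of an arbitrary class into the ranks that the weight sees. Each function orders the points differently, and the class need not have any points at which all its functions are large or all are small.

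**Contributions.** We show that, in the worst case over distributions, no fixed nonnegative weighting function with positive integral improves the rate for any bounded class. Theorem 1 in Section 3 gives a lower bound for all estimators and all sample sizes. For bounded weights it is sharp up to a factor depending only on the weight. It follows that finite fat-shattering dimension at every scale, rather than a VC condition on sublevel sets, characterizes distribution-free uniform convergence. Section 4 specializes the result to the logistic loss. The proof in Section 5 uses two inequalities that appear to be new: an anchoring theorem (Theorem 2) and a contraction principle for nonlinear functions on the cube (Lemma 3). Our results concern uniform estimation of risks, the quantity bounded by Khim et al., and not the excess risk of a learner.

## 2. Background and Problem Setup

Throughout, $\mathcal G=\{\ell(f,\cdot):f\in\mathcal F\}$ is a class of measurable functions from $\mathcal Z$ to $[0,B]$. To avoid measurability questions, classes are countable. In examples we pass to a uniformly dense countable subclass. The letters $c,C$ denote positive absolute constants, and
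$$\Delta=\sup_{g\in\mathcal G}\ \sup_{z,z'}\,|g(z)-g(z')|.$$

### 2.1. L-Risk Estimation

Let $w:[0,1]\to[0,\infty)$ be integrable and put $W(s)=\int_{1-s}^1w$. Let $F_g^{-1}$ be the quantile function of $g(Z)$ for $Z\sim P$. The L-risk is
$$\mathcal{LR}(g,P)=\int_0^1w(t)F_g^{-1}(t)\,dt=\int_0^\infty W\big(P(g>x)\big)\,dx.\tag{1}$$
The last expression makes sense for every nondecreasing $W:[0,1]\to[0,\infty)$ with $W(0)=0$. Our lower bound holds in this generality, which includes single quantiles.

Khim et al. write the L-risk as $\mathbb E[g\,w(F_g(g))]$, which equals (1) when $g(Z)$ has no atoms. Our hard distributions are discrete, but ties are not the source of the difficulty. Adding independent uniform noise on $[0,\varepsilon]$ to the losses removes the atoms and changes each L-risk by at most $\varepsilon W(1)$.

**Definition 1.** The minimax uniform error and the plug-in uniform error are
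$$\mathcal M_n=\inf_{\widehat L}\sup_P\ \mathbb E\sup_{g\in\mathcal G}\big|\widehat L(g)-\mathcal{LR}(g,P)\big|,\qquad
\mathcal U_n=\sup_P\ \mathbb E\sup_{g\in\mathcal G}\big|\mathcal{LR}(g,P_n)-\mathcal{LR}(g,P)\big|.$$
Here $\widehat L$ ranges over all estimators based on $n$ i.i.d. draws from $P$, and $P_n$ is the empirical distribution.

### 2.2. Illustrative Examples

Our lower bound depends on the weight through its mass at each distance from the extreme ranks.

**Definition 2.** For $0<s\le1/3$, let
$$m_s=\max\{W(2s)-W(s),\ W(1-s)-W(1-2s)\},\qquad \kappa=\sup_{0<s\le1/3}m_s.$$

Every $w\ge0$ with positive integral has $\kappa>0$. If also $w\le B_w$, then
$$\kappa\ge\frac{\|w\|_1}{4\log_2(4B_w/\|w\|_1)}.\tag{2}$$
Appendix B verifies (2) and Table 1.

*Table 1. The constant $\kappa$ for common risks.*

| Risk | Weight | Bound |
|---|---|---|
| Mean | $1$ | $\kappa\ge1/3$ |
| CVaR, $0<\alpha\le1$ | $\alpha^{-1}\mathbf 1\{t\ge1-\alpha\}$ | $\kappa\ge m_{\alpha/3}\ge1/3$ |
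| Trimmed, $0\le\alpha<1/2$ | $(1-2\alpha)^{-1}\mathbf 1\{\alpha\le t\le1-\alpha\}$ | $\kappa\ge m_{1/3}\ge1/3$ |
| Human-aligned, $a,b\in[0,1]$ | $1+\frac{3-3b}{a^2-a+1}(3t^2-2(a+1)t+a)$ | $\kappa\ge1/16$ |
| Quantile | unit mass at a point of $(0,1)$ | $\kappa=1$ |

### 2.3. Rademacher Complexity

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. For a uniformly bounded class $\mathcal H$, put
$$b_N(\mathcal H)=\sup_{z_1,\dots,z_N}\mathbb E\sup_{h\in\mathcal H}\Big|\sum_{i=1}^N\sigma_ih(z_i)\Big|,\qquad b_0(\mathcal H)=0.$$
The points may repeat. Adding a constant to a loss does not affect the difficulty of estimating its L-risk, so we center the class.

**Definition 3.** The centered worst-case Rademacher complexity of $\mathcal G$ is
$$\mathfrak R_n=\frac1n\sup_{o\in\mathcal Z}b_n\big(\{g-g(o):g\in\mathcal G\}\big).$$

Let $\Lambda$ be the set of 1-Lipschitz functions $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$. The following facts are known, and Appendix C gives the details.

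**Lemma 1.** *Let $\mathcal H$ be uniformly bounded.*

*(a) $b_N(\mathcal H)$ is nondecreasing in $N$, and $b_N(\mathcal H)/N$ is nonincreasing.*

*(b) $b_N(\mathcal H)\ge\sqrt{N/2}\,\sup_{h,z}|h(z)|$, and $b_k(\mathcal H)\le2\sqrt{k/N}\,b_N(\mathcal H)$ for $k\le N$.*

*(c) $b_N(\Lambda\circ\mathcal H)\le C_0\,b_N(\mathcal H)$ for an absolute constant $C_0$.*

In particular, $\mathfrak R_n$ is nonincreasing, $\mathfrak R_{2n}\ge\mathfrak R_n/2$, and $\mathfrak R_n\ge\Delta/\sqrt{2n}$.

## 3. Lower Bound Results

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every uniformly bounded class $\mathcal G$, every nondecreasing $W$ with $W(0)=0$, and every $n\ge1$,*
$$\mathcal M_n\ \ge\ c\sup_{0<s\le1/3}m_s\,\mathfrak R_{\lceil sn\rceil}\ \ge\ c\,\kappa\,\mathfrak R_n.$$

Thus $\mathcal M_n\ge c\,\mathfrak R_n$ for every risk in Table 1, however much of the sample it discards. For CVaR the theorem gives the stronger bound
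$$\mathcal M_n\ge c\,\mathfrak R_{\lceil\alpha n\rceil}.\tag{3}$$
No bound valid for all classes can improve the order in (3), since it is attained by a class consisting of one nonconstant function (Appendix B).

### 3.1. Bounded Weight Functions

**Corollary 1.** *If $0\le w\le B_w$ and $\|w\|_1>0$, then for every uniformly bounded $\mathcal G$ and every $n$,*
$$\frac{c\,\|w\|_1}{\log(4B_w/\|w\|_1)}\,\mathfrak R_n\ \le\ \mathcal M_n\ \le\ \mathcal U_n\ \le\ C B_w\,\mathfrak R_n.$$

The new part is the first inequality. The last one follows quickly from Chu & Raginsky (2023). Together they show that the plug-in estimator is minimax up to a factor depending only on $w$, simultaneously for all bounded classes. The smoothness of $w$ plays no role.

**Corollary 2.** *Under the assumptions of Corollary 1, the following are equivalent: (i) $\mathcal M_n\to0$; (ii) $\mathcal U_n\to0$; (iii) $\mathcal G$ has finite fat-shattering dimension at every positive scale.*

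### 3.2. Weight Functions of Bounded Variation

Khim et al. use the statistic $\mathcal{LR}_{w,n}(g)=\frac1n\sum_iw(i/n)g_{(i)}$, where $g_{(1)}\le\dots\le g_{(n)}$ are the sorted losses. It differs from the plug-in estimator by a quadrature error. This error is controlled by the $p$-variation
$$V_p(w)=\sup_{t_1<\dots<t_k}\Big(\sum_j|w(t_{j+1})-w(t_j)|^p\Big)^{1/p}.$$

**Corollary 3.** *In addition to the assumptions of Corollary 1, suppose that $V_2(w)<\infty$ and $\Delta>0$. Then*
$$c\,\kappa\,\mathfrak R_n\le\sup_P\mathbb E\sup_{g\in\mathcal G}\big|\mathcal{LR}_{w,n}(g)-\mathcal{LR}(g,P)\big|\le C\Big(B_w+\frac B\Delta V_2(w)\Big)\mathfrak R_n.$$
*For each $p>2$, there are a weight with $V_p(w)<\infty$ and a class with $\Delta>0$ for which this error is not $O(\mathfrak R_n)$.*

This determines how far a distribution-free bound on their statistic can be improved. For each nontrivial class and each weight satisfying their variation assumption, the best possible order is $\mathfrak R_n$.

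## 4. Logistic Regression Example

Let $\mathcal F$ be a uniformly bounded class of real predictors, let $y\in\{-1,1\}$, and let $\ell(f,(x,y))=\log(1+e^{-yf(x)})$. Write $r_n(\mathcal F)=b_n(\mathcal F)/n$.

**Corollary 4.** *For the logistic loss and $0\le w\le B_w$,*
$$c\,\kappa\,r_n(\mathcal F)\le\mathcal M_n\le\mathcal U_n\le CB_w\,r_n(\mathcal F).$$

Consider the class of Khim et al., where $f(x)=\theta^\top x$, $\|x\|\le1$ and $r_1\le\|\theta\|\le r_2$. Here $r_2/\sqrt{2n}\le r_n(\mathcal F)\le r_2/\sqrt n$. For each bounded weight with positive integral, the worst-case error therefore has order $r_2/\sqrt n$, independently of the dimension and of $r_1$.

The theorem also captures rates that no single shattered set reveals. Let $\mathcal F$ consist of the 1-Lipschitz functions from $[0,1]^2$ to $[-1,1]$. A set shattered at scale $\gamma$ has $k=O(\gamma^{-2})$ points, so the usual lower bound $\gamma\sqrt{k/n}$ is only $O(n^{-1/2})$. By Ajtai et al. (1984), the expected Wasserstein distance between the uniform law on the square and its empirical law is at least $c\sqrt{\log n/n}$. Symmetrization gives a lower bound of the same order for $r_n(\mathcal F)$. Hence $\mathcal M_n\ge c\kappa\sqrt{\log n/n}$, and no amount of trimming removes the logarithm.

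## 5. Proofs

This section proves Theorem 1 from four auxiliary results, whose proofs are in Appendix A.

The idea is to put most of the probability on two points, $a$ and $o$, which we call anchors. Losses lying between $g(o)$ and $g(a)$ then occupy a short range of ranks, and we can choose that range by adjusting the two masses. The first task is to find anchors that trap a constant fraction of the complexity between them.

**Theorem 2 (Anchoring).** *There is an absolute constant $c_0>0$ such that, for every uniformly bounded class $\mathcal H$ of nonnegative functions and every $N\ge1$,*
$$\sup_{a\in\mathcal Z}\ b_N\big(\{h\wedge h(a):h\in\mathcal H\}\big)\ge c_0\,b_N(\mathcal H).$$

One could instead partition $\mathcal H$ according to which of the $N$ points maximizes $h$. A union bound then loses an additive term of order $\sqrt{N\log N}\,\sup_{h,z}h(z)$, which can exceed $b_N(\mathcal H)$. Theorem 2 has no such loss.

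For two anchors, write $g^{a,o}=(g\wedge g(a)-g(o))_+$.

**Lemma 2.** *There is an absolute constant $c_1>0$ with the following property. If $\mathfrak R_N>0$, there are points $a,o,z_1,\dots,z_N$ and a finite class $\mathcal G'\subset\mathcal G$ such that $g(a)>g(o)$ for all $g\in\mathcal G'$ and*
$$\mathbb E\max_{g\in\mathcal G'}\Big|\sum_{i=1}^N\sigma_ig^{a,o}(z_i)\Big|\ge c_1N\mathfrak R_N.$$

Losses outside the anchors still affect the L-risk, and they do so nonlinearly. The next lemma shows that monotonicity prevents them from cancelling the trapped part. It adapts the coordinatewise proof of the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12). For a function on the cube, let $\partial_i\Phi=\frac12(\Phi|_{\sigma_i=1}-\Phi|_{\sigma_i=-1})$.

**Lemma 3.** *For $g$ in a finite set, let $\Phi_g:\{-1,1\}^k\to\mathbb R$, $\lambda_g\in[0,\Delta]$ and $t_g\in\mathbb R^k$. Suppose that, everywhere on the cube,*
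$$\partial_i\Phi_g\le0\ \text{ if }t_{g,i}<0,\qquad\partial_i\Phi_g=t_{g,i}\ \text{ if }0\le t_{g,i}\le\lambda_g,\qquad\partial_i\Phi_g\ge\lambda_g\ \text{ if }t_{g,i}>\lambda_g.$$
*Put $h_{g,i}=(t_{g,i})_+\wedge\lambda_g$. Then*
$$\mathbb E\max_g|\langle\sigma,h_g\rangle|\le2\,\mathbb E\max_g|\Phi_g-\mathbb E\Phi_g|+2\Delta\sqrt k.$$

Finally, randomizing the anchor masses makes even a discontinuous $W$ nearly linear on the trapped ranks.

**Lemma 4.** *Let $0<s\le1/3$ and $m=W(2s)-W(s)>0$. Suppose that $m_{s'}\le4m$ whenever $s'\le\min\{2s,1/3\}$. For an integer $K\ge1$, put $\tau=s/(2K)$. Then there are $0<u_0<u_1\le1-\tau$ and $\beta\ge m/(4K)$ such that, for $y\in[0,1]$,*
$$\overline W(y):=\frac1{u_1-u_0}\int_{u_0}^{u_1}W(u+\tau y)\,du=\beta y+e(y),$$
*where $e$ is $(12\beta/K)$-Lipschitz.*

*Proof of Theorem 1.* The second inequality of the theorem holds because $\mathfrak R_n$ is nonincreasing. For the first, we may assume that the supremum is positive. Choose $s$ attaining at least half of it, and put $N=\lceil sn\rceil$ and $m=m_s$.

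Replacing $g$ by $B-g$ and $W(y)$ by $W(1)-W(1-y)$ turns $\mathcal{LR}$ into $BW(1)-\mathcal{LR}$. This preserves $\mathcal M_n$, all the $\mathfrak R_k$ and all the $m_{s'}$. We may therefore assume that $m=W(2s)-W(s)$.

If $s'\le\min\{2s,1/3\}$, then $\mathfrak R_{\lceil s'n\rceil}\ge\mathfrak R_{2N}\ge\mathfrak R_N/2$. The choice of $s$ then gives $m_{s'}\le4m$. Apply Lemma 4 with the absolute constant $K=\lceil\max\{24,\,192C_0/c_1\}\rceil$.

**Step 1: a family of distributions.** Fix any points $a,o,z_1,\dots,z_N$ and any finite $\mathcal G'\subset\mathcal G$ on which $g(a)>g(o)$. For $\sigma\in\{-1,1\}^N$, let $y_i(\sigma)=z_i$ if $\sigma_i=1$, and let $y_i(\sigma)=o$ otherwise. Define
$$P_{u,\sigma}=u\,\delta_a+(1-u-\tau)\,\delta_o+\frac\tau N\sum_{i=1}^N\delta_{y_i(\sigma)}.$$
As in Assouad's method, take $\sigma$ uniform on the cube. Independently, take $u$ uniform on $[u_0,u_1]$.

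Generate each observation by first selecting one of the $N+2$ components of this mixture. Let $J\subset\{1,\dots,N\}$ be the set of indices never selected. The law of $J$ does not depend on $(u,\sigma)$, so $u,\sigma,J$ are independent. All indices belong to $J$ with the same probability, which is at least $1-n\tau/N\ge1/2$. By Jensen's inequality over $J$, every finite family of vectors $h_g\in\mathbb R^N$ satisfies
$$\mathbb E\max_g\Big|\sum_{i\in J}\sigma_ih_{g,i}\Big|\ge\frac12\,\mathbb E\max_g|\langle\sigma,h_g\rangle|.\tag{4}$$

Let $\mathbb E_J$ denote averaging over the signs $(\sigma_i)_{i\in J}$. Condition on $u$, the selected components and the signs outside $J$. This fixes the sample, while the signs in $J$ remain uniform. A random vector $X$ and a fixed vector $x$ satisfy $\mathbb E\|X-\mathbb EX\|_\infty\le2\,\mathbb E\|X-x\|_\infty$. Taking $X$ to be the vector of L-risks and $x$ to be any estimate, we obtain
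$$\mathbb E\max_{g\in\mathcal G'}\big|\mathcal{LR}(g,P_{u,\sigma})-\mathbb E_J\mathcal{LR}(g,P_{u,\sigma})\big|\le2\mathcal M_n.$$
Put $T_g(\sigma)=\mathbb E_u\mathcal{LR}(g,P_{u,\sigma})$. Jensen's inequality over $u$ yields
$$\mathbb E\max_{g\in\mathcal G'}|T_g-\mathbb E_JT_g|\le2\mathcal M_n.\tag{5}$$

To compute $T_g$, write
$$\lambda_g=g(a)-g(o),\qquad t_{g,i}=g(z_i)-g(o),\qquad S_{g,\sigma}(x)=\frac1N\#\{i:g(y_i(\sigma))-g(o)>x\}.$$
Splitting the integral in (1) at the two anchors gives
$$T_g(\sigma)=\int_{-g(o)}^0W\big(1-\tau+\tau S_{g,\sigma}(x)\big)dx+\int_0^{\lambda_g}\overline W\big(S_{g,\sigma}(x)\big)dx+\int_{\lambda_g}^\infty W\big(\tau S_{g,\sigma}(x)\big)dx.\tag{6}$$

**Step 2: one function.** Apply Step 1 with $\mathcal G'=\{g\}$ and $z_1=\dots=z_N=a$. By (6), $T_g(\sigma)$ is a constant plus $\lambda_g\overline W(\#\{i:\sigma_i=1\}/N)$. Since $K\ge24$, the slope of $\overline W$ is at least $\beta/2$.

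Let $\sigma^J$ be $\sigma$ with the signs in $J$ reversed. By (5), (4) and the inequality $\mathbb E|\sum_{i\le N}\sigma_i|\ge\sqrt{N/2}$,
$$4\mathcal M_n\ge\mathbb E|T_g(\sigma)-T_g(\sigma^J)|\ge\frac{\lambda_g\beta}{2N}\,\mathbb E\Big|\sum_{i\in J}\sigma_i\Big|\ge\frac{\lambda_g\beta}{4\sqrt{2N}}.$$
Taking the supremum over $g,a,o$ gives
$$\frac\Delta{\sqrt N}\le\frac{23\,\mathcal M_n}\beta.\tag{7}$$

**Step 3: the nonlinearity between the anchors.** Now apply Step 1 to the points and the subclass supplied by Lemma 2. Put
$$R_g(\sigma)=\int_0^{\lambda_g}e(S_{g,\sigma}(x))\,dx,\qquad D_g(\sigma)=\int_0^\infty\Big|\sum_{i=1}^N\sigma_i\mathbf 1\{t_{g,i}>x\}\Big|\,dx.$$
Choose $\phi\in\Lambda$ to vanish on $(-\infty,0]$, with $\phi'(x)$ equal to the sign of the inner sum for $x>0$. Then $D_g(\sigma)=\sum_i\sigma_i\phi(t_{g,i})$. By Lemma 1(c), it follows that $\mathbb E\max_gD_g\le C_0N\mathfrak R_N$.

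For $x\ge0$ we have $S_{g,\sigma}(x)=\frac1{2N}\sum_i(1+\sigma_i)\mathbf 1\{t_{g,i}>x\}$. Hence, for any $\sigma$ and $\sigma'$,
$$|R_g(\sigma)-R_g(\sigma')|\le\frac{12\beta}K\cdot\frac{D_g(\sigma)+D_g(\sigma')}{2N}.$$
Obtain $\sigma'$ by resampling the signs in $J$. It is again uniform on the cube, so Jensen's inequality gives
$$\mathbb E\max_g|R_g-\mathbb E_JR_g|\le\frac{12\beta C_0}K\,\mathfrak R_N.\tag{8}$$

**Step 4: the losses outside the anchors.** Let $\Phi_g=(2N/\beta)(T_g-R_g)$. By (6), $T_g-R_g$ is obtained from $T_g$ by replacing $\overline W(y)$ with $\beta y$.

Consider changing $\sigma_i$ from $-1$ to $1$. If $t_{g,i}<0$, this lowers $S_{g,\sigma}$ on $[t_{g,i},0)$ and changes it nowhere else, so $\partial_i\Phi_g\le0$. If $t_{g,i}\ge0$, it raises $S_{g,\sigma}$ by $1/N$ exactly on $[0,t_{g,i})$. The middle integral then contributes $t_{g,i}\wedge\lambda_g$ to $\partial_i\Phi_g$. The last integral contributes a nonnegative amount, which is zero when $t_{g,i}\le\lambda_g$.

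Thus the hypotheses of Lemma 3 hold, with $h_{g,i}=g^{a,o}(z_i)$. Apply that lemma to the signs in $J$, conditionally on $J$ and the remaining signs. Together with Lemma 2, (4), (5) and (8), it gives
$$\frac{c_1}2N\mathfrak R_N\le\frac{4N}\beta\Big(2\mathcal M_n+\frac{12\beta C_0}K\mathfrak R_N\Big)+2\Delta\sqrt N.$$
Divide by $N$, and use (7) and $48C_0/K\le c_1/4$. We obtain $\frac{c_1}4\mathfrak R_N\le54\,\mathcal M_n/\beta$. Since $\beta\ge m/(4K)$,
$$\mathcal M_n\ge\frac{c_1}{864K}\,m\,\mathfrak R_N.$$
The choice of $s$ completes the proof. □

## 6. Discussion

For bounded losses and a fixed bounded nonnegative weight with positive integral, rank-weighting does not change the distribution-free rate of uniform convergence. Any faster rate must use information about the distribution.

Two questions remain. First, we do not know whether $\kappa$ can be replaced by $\|w\|_1$ in Theorem 1. The two differ by more than a constant only when the weight is spread over many scales near the extreme ranks. Second, uniform estimation can be harder than learning, even for the mean. A class-by-class characterization of minimax excess L-risk would need further ideas.

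## A. Main Proofs

*Proof of Theorem 2.* We cut a maximizing function into a lower and an upper part. If no anchor were effective, the lower part would confine the support of the upper part to a small set, and small sets carry little complexity.

Both sides of the claim are suprema over finite subclasses and finite subsets of $\mathcal Z$. We may therefore take $\mathcal H$ and $\mathcal Z$ finite. Let $A$ denote the left side, and assume $b:=b_N(\mathcal H)>0$. Fix points $z_1,\dots,z_N$ attaining $b$, and identify each $h$ with its vector of values there.

Put $H=\max_{h,z}h(z)$. Choosing the anchor at a point where this maximum is attained, Lemma 1(b) gives
$$A\ge H\sqrt{N/2}.\tag{9}$$

Let $\sigma,\sigma'$ be independent sign vectors, and put $\xi=(\sigma+\sigma')/2$ and $\zeta=(\sigma-\sigma')/2$. Let $h^*$ maximize $|\langle\xi,h\rangle|$ over $\mathcal H$. Since $\mathbb E[\xi\mid\sigma]=\sigma/2$, Jensen's inequality gives $\mathbb E|\langle\xi,h^*\rangle|\ge b/2$.

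By continuity, there is $\lambda\ge0$ such that the vectors
$$p=h^*\wedge\lambda,\qquad q=(h^*-\lambda)_+$$
satisfy $\langle\xi,p\rangle=\langle\xi,q\rangle=\frac12\langle\xi,h^*\rangle$. We choose $h^*$ and $\lambda$ as functions of $\xi$ alone.

Given $\xi$, the coordinates of $\zeta$ are independent signs where $\xi_i=0$, and they vanish elsewhere. By (9), $\mathbb E\langle\zeta,p\rangle^2\le H^2N/2\le A^2$, and the same holds for $q$. Since $\sigma=\xi+\zeta$ and $\sigma'=\xi-\zeta$, the variable
$$Y=\min\{|\langle\sigma,p\rangle|,\ |\langle\sigma',q\rangle|\}$$
satisfies
$$\mathbb EY\ge b/4-2A.\tag{10}$$

For an upper bound on $\mathbb EY$, define
$$f_j(\sigma)=\sup_{h\in\mathcal H,\ \phi\in\Lambda}\Big|\sum_{i=1}^N\sigma_i\phi\big(h(z_i)\wedge h(z_j)\big)\Big|,\qquad I(\sigma)=\{j:f_j(\sigma)>b/8\}.$$
Lemma 1(c) gives $\mathbb Ef_j\le C_0A$. By Markov's inequality, $\mathbb E|I(\sigma)|\le8C_0AN/b$.

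Suppose that $Y>b/8$ and $q_j>0$. Then $h^*(z_j)>\lambda$, so $p=(h^*\wedge h^*(z_j))\wedge\lambda$. Consequently $f_j(\sigma)\ge|\langle\sigma,p\rangle|>b/8$. Thus $q$ is supported on $I(\sigma)$ whenever $Y>b/8$. In all cases, therefore,
$$Y\le\frac b8+\sup_{h\in\mathcal H,\ \phi\in\Lambda}\Big|\sum_{j\in I(\sigma)}\sigma'_j\phi(h(z_j))\Big|.$$
The set $I(\sigma)$ is independent of $\sigma'$. Parts (c) and (b) of Lemma 1, followed by Jensen's inequality, give
$$\mathbb EY\le\frac b8+C_0\,\mathbb E\,b_{|I(\sigma)|}(\mathcal H)\le\frac b8+2C_0b\sqrt{8C_0A/b}.$$
Comparing with (10), the ratio $x=A/b$ satisfies $1/8\le2x+2C_0\sqrt{8C_0x}$. Hence $x$ is at least a positive absolute constant. □

*Proof of Lemma 2.* Put $A=\sup_{a,o}b_N(\{g^{a,o}:g\in\mathcal G\})$. Fix $o$ and write
$$g-g(o)=(g-g(o))_+-(g(o)-g)_+.$$
Capping the first function at its value at $a$ gives $g^{a,o}$. Capping the second gives $g^{o,a}(o)-g^{o,a}$. The class of constants $g^{o,a}(o)$ has complexity at most $A$, as one sees by taking all sample points equal to $o$. So the two capped classes have complexity at most $A$ and $2A$, respectively.

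Theorem 2 now gives $N\mathfrak R_N\le3A/c_0$. Choose anchors, points and a finite subclass attaining at least $A/2$. Discard the functions with $g(a)\le g(o)$, for which $g^{a,o}=0$. The lemma follows with $c_1=c_0/6$. □

*Proof of Lemma 3.* We first prove an averaging principle. Suppose that each $\Psi_g$ in a finite family is nonincreasing in the coordinates of a set $I_g$ and nondecreasing in all other coordinates. Then
$$\mathbb E\max_g\mathbb E_{I_g}\Psi_g\le\mathbb E\max_g\Psi_g.\tag{11}$$

For one sign $\varepsilon$ and real numbers $v_g,d_g$, we have
$$2\,\mathbb E\max_g(v_g+\varepsilon d_g)=\max_{g,g'}\big(v_g+v_{g'}+|d_g-d_{g'}|\big).$$
This does not increase when every $d_g$ is replaced by $(d_g)_+$. Apply this observation to $\Psi_g=\mathbb E_{\{i\}}\Psi_g+\sigma_i\partial_i\Psi_g$, with the other coordinates fixed. The replacement averages out coordinate $i$ when $i\in I_g$, and leaves $\Psi_g$ unchanged otherwise. Averaging preserves monotonicity in the other coordinates, so we can repeat this for each $i$. This proves (11). Replacing $\sigma$ by $-\sigma$ shows that we may instead average out the nondecreasing coordinates.

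Now center each $\Phi_g$, and adjoin an index with $\Phi_g=0$, $t_g=0$ and $\lambda_g=0$. Write $\Sigma=\sum_i\sigma_i$, so that $\mathbb E\Sigma_+=\mathbb E\Sigma_-\le\sqrt k/2$. Perform the following operations on every function.

1. Average out the coordinates with $t_{g,i}<0$. By (11), the expected maximum does not increase. The $i$th derivative now equals $h_{g,i}$ if $t_{g,i}\le\lambda_g$, and is at least $\lambda_g$ otherwise.
2. Subtract $\lambda_g\Sigma$. The expected maximum increases by at most $\Delta\sqrt k/2$. The $i$th derivative is now $h_{g,i}-\lambda_g\le0$ if $t_{g,i}\le\lambda_g$, and is nonnegative otherwise.
3. Average out the coordinates with $t_{g,i}>\lambda_g$. By the reflected form of (11), the expected maximum does not increase. The $i$th derivative now equals $h_{g,i}-\lambda_g$ for every $i$.
4. Add $\lambda_g\Sigma$ back, at a further cost of at most $\Delta\sqrt k/2$.

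The resulting function has mean zero and constant derivatives $h_{g,i}$, so it equals $\langle\sigma,h_g\rangle$. Because the family contains zero, we have shown that
$$\mathbb E\max_g\langle\sigma,h_g\rangle_+\le\mathbb E\max_g|\Phi_g-\mathbb E\Phi_g|+\Delta\sqrt k.$$
By the symmetry of $\sigma$, the expected maximum of the absolute values is at most twice the left side. □

*Proof of Lemma 4.* The increment of $W$ over $[s/2,s]$ is at most $m_{s/2}$. Its increment over $[2s,5s/2]$ is at most $m_{2s}$ if $s\le1/6$. If $s>1/6$, that interval lies in $[1/3,5/6]$, and the increment is at most $m_{1/3}+m_{1/6}$. In either case, the two increments total at most $12m$.

Divide each of the two intervals into $K$ pieces of length $\tau$. From each, choose a piece with the smallest increment, and call these pieces $[u_0,u_0+\tau]$ and $[u_1,u_1+\tau]$. Put $d=W(u_1)-W(u_0)\ge m$. For all $y\in[0,1]$,
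$$\big|W(u_1+\tau y)-W(u_0+\tau y)-d\big|\le12m/K\le12d/K.$$
The function $\overline W$ is absolutely continuous, and almost everywhere
$$\overline W{}'(y)=\frac\tau{u_1-u_0}\big(W(u_1+\tau y)-W(u_0+\tau y)\big).$$
Take $\beta=\tau d/(u_1-u_0)$. Then $|\overline W{}'-\beta|\le12\beta/K$. Moreover, $u_1-u_0\le2s$ gives $\beta\ge m/(4K)$, and $u_1+\tau\le5/6$. □

## B. Proofs of the Corollaries and Examples

*Proof of (2) and Table 1.* Put $\rho=B_w/\|w\|_1\ge1$. At least half the mass of $w$ lies in $[1/(4\rho),1-1/(4\rho)]$. This interval is covered by the intervals $[s,2s]$ and $[1-2s,1-s]$ with $s=2^{-j}/3$ and $0\le j\le\lceil\log_2(4\rho/3)\rceil$. The two intervals for $j=0$ coincide, so there are at most $2\log_2(4\rho)$ in all. This proves (2).

The human-aligned weight has integral one. It is convex, has minimum $b\ge0$, and is at most $4$ at both endpoints. So (2) gives $\kappa\ge1/16$. The other rows follow directly from Definition 2. □

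*Proof of (3) and its sharpness.* Taking $s=\alpha/3$ in Theorem 1 gives (3), because $\mathfrak R_n$ is nonincreasing.

For sharpness, let $W(y)=\min\{y/\alpha,1\}$, and let $\hat p$ be the empirical frequency of an event of probability $p$. We have $\mathbb E|\hat p-p|\le\sqrt{p/n}$. If $p\le2\alpha$, the Lipschitz property of $W$ gives $\mathbb E|W(\hat p)-W(p)|\le\sqrt{2/(\alpha n)}$. If $p>2\alpha$, this expectation is at most $\mathbb P(\hat p<p/2)\le\sqrt{2/(\alpha n)}$.

For a single function, integrating over the threshold in (1) now gives $\mathcal U_n\le\Delta\min\{1,\sqrt{2/(\alpha n)}\}\le C\,\mathfrak R_{\lceil\alpha n\rceil}$. □

*Proof of Corollary 1.* The lower bound follows from Theorem 1 and (2). For the upper bound, fix any point $o$. Since $W$ is $B_w$-Lipschitz,
$$|\mathcal{LR}(g,P_n)-\mathcal{LR}(g,P)|\le B_w\int_0^\infty|P_n(g>x)-P(g>x)|\,dx=B_w\sup_{\phi\in\Lambda}\int\phi(g-g(o))\,d(P_n-P).$$
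Symmetrization and Lemma 1(c) give $\mathcal U_n\le2C_0B_w\mathfrak R_n$. □

*Proof of Corollary 2.* By Corollary 1, each of (i) and (ii) is equivalent to $\mathfrak R_n\to0$. Taking $w=1$ shows that this is in turn equivalent to distribution-free uniform convergence of means. For bounded classes, Alon et al. (1997) proved that the latter holds exactly when the fat-shattering dimension is finite at every positive scale. □

*Proof of Corollary 3.* The lower bound is a case of Theorem 1. The plug-in estimator gives $g_{(i)}$ the weight $\int_{(i-1)/n}^{i/n}w$. By Cauchy–Schwarz,
$$|\mathcal{LR}_{w,n}(g)-\mathcal{LR}(g,P_n)|\le\frac Bn\int_0^1\sum_{i=1}^n\Big|w\Big(\frac in\Big)-w\Big(\frac{i-v}n\Big)\Big|\,dv\le\frac{B\,V_2(w)}{\sqrt n}.$$
The upper bound follows from Corollary 1 and $\mathfrak R_n\ge\Delta/\sqrt{2n}$.

For $p>2$, take the Weierstrass function
$$w(t)=\sum_{k\ge1}2^{-k/p}\big(1+\cos(2\pi2^kt)\big).$$
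It is nonnegative and $1/p$-Hölder, so $V_p(w)<\infty$. For $n=2^j$ with $j\ge1$,
$$\frac1n\sum_{i=1}^nw(i/n)-\int_0^1w=\sum_{k\ge j}2^{-k/p}\ge n^{-1/p}.$$
Let $\mathcal G$ consist of one function with range $\{0,1\}$, so that $\mathfrak R_n\le n^{-1/2}$. Under a point mass where that function equals one, the error is at least $n^{-1/p}$. □

*Proof of Corollary 4.* The logistic loss satisfies $\ell(f,(x,-1))-\ell(f,(x,1))=f(x)$. Subtracting the loss at a point $o$ from both terms gives $r_n(\mathcal F)\le2\mathfrak R_n$.

Conversely, $\ell(f,(x,y))-\log2$ is a fixed 1-Lipschitz function of $yf(x)$ that vanishes at zero. The contraction principle bounds the complexity $b_n$ of this class by $2b_n(\mathcal F)$. Subtracting the value at $o$ at most doubles the complexity, so $\mathfrak R_n\le4r_n(\mathcal F)$. Now apply Theorem 1 and the upper bound of Corollary 1. □

## C. Standard Lemmas

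*Proof of Lemma 1.* (a) Averaging over the last sign gives $b_N\le b_{N+1}$. A sum of $N+1$ terms equals $1/N$ times the total of its $N+1$ leave-one-out sums, so $b_{N+1}\le\frac{N+1}Nb_N$.

(b) Khintchine's inequality (Szarek, 1976) gives $\mathbb E|\sigma_1+\dots+\sigma_j|\ge\sqrt{j/2}$. Repeat each of $k$ points $j$ times, and apply Jensen's inequality to the absolute values of the $k$ block sums. This gives $b_{jk}\ge\sqrt{j/2}\,b_k$. Taking $k=1$ and $j=N$ proves the first claim. For $k\ge1$, taking $j=\lfloor N/k\rfloor\ge N/(2k)$ and using (a) proves the second.

(c) Chu & Raginsky (2023, Theorem 2 and Proposition 2), using the theorem of Bednorz & Latała (2014), prove that every countable $T\subset[-H,H]^N$ satisfies
$$\mathbb E\sup_{t\in T,\ \phi\in\Lambda}\sum_{i=1}^N\sigma_i\phi(t_i)\le C\Big(\mathbb E\sup_{t\in T}\sum_{i=1}^N\sigma_it_i+H\sqrt N\Big).$$
Since $\Lambda=-\Lambda$, absolute values may be inserted on the left. With $H=\sup_{h,z}|h(z)|$, part (b) gives $H\sqrt N\le\sqrt2\,b_N(\mathcal H)$, and (c) follows. □
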